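# Restricted Causal Estimation: Effects Certified by Low-Order Tests Need Many Covariates but Few Samples

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Learning causal structure from conditional independence tests in the presence of hidden variables is a long-standing subject in statistics and AI [20]. Tests with large conditioning sets need much data, so several algorithms condition on at most $k$ variables [12, 13, 19, 23]. An early one is Kłopotek's r(k)CIA [12]. Its analysis rests on the r(k)-including path graph, in which an edge points out of $A$ when at most $k-1$ variables block all trails entering $A$ from the other endpoint.

This is a back-door condition of bounded size, and it raises a question about the step after discovery. Suppose that the tests of order $k$ certify that the effect of $A$ on $B$ can be found by adjusting for neighbours of $A$, for instance its parents in the learnt graph. Adjustment in general needs a sample exponential in the number of covariates [18, 24]. Does that cost come back, or does low-order certification also make the effect cheap to estimate?

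This paper answers the question for $n$ visible variables with at most $q$ values each.

- **Covariates.** The bound $k-1$ does not extend from edges to effects. Already for $k=2$, every back-door set may need $(n-1)/3$ variables, and marginals on fewer variables need not determine the effect.
- **Samples.** Nevertheless, $\tilde O(n\,q^{k^2+k+1})$ samples suffice at fixed accuracy and overlap. Nothing is assumed about degrees, hidden variables or functional forms. The dependence on $n$ is optimal up to a logarithm.
- **Source of the saving.** The bound does not follow from the conditional independences. An estimator valid for all distributions satisfying them needs $2^{\Omega(n)}$ samples. The saving comes from the Bell-type inequality constraints of hidden-variable networks.
- **Time.** Already for $k=2$, a polynomial-time estimator would solve learning parity with noise.

## 2 Basic Definitions

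See [15, 20] for trails, d-separation and interventions. A *network* is a dag on a set $V$ of $n$ visible nodes and any number of hidden nodes. Hidden nodes have no parents, which loses no generality [8]. In a *model* on a network, each node is a function of its parents and its own independent noise. Visible variables have at most $q\ge2$ values, and hidden ones any finite number.

The *family* of a node consists of the node and its parents. The set $\mathrm{an}(W)$ consists of $W$ and its ancestors. In the *moral graph* of such a set, every family is made a clique. A set $S$ d-separates $u$ and $v$ iff it separates them in the moral graph of $\mathrm{an}(\{u,v\}\cup S)$ [14]. In that case $S\cap\mathrm{an}(u,v)$ also d-separates them.

Fix $k\ge1$, a treatment $A$, a value $a$, and an outcome $B$ with values in $[0,1]$. Let $B(a)$ be the outcome when $A$ is set to $a$. The target is $\psi=\mathbb E\,B(a)$. For a network $G$, let $G^-$ be $G$ without the edges out of $A$. We need the following notions.

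**(i)** The *tests* of $G$ are its d-separations of two visible nodes by at most $k$ visible nodes. As in [12], their outcomes are taken to be exact. Two networks *agree* if they have the same tests.

**(ii)** Two visible nodes are *neighbours* if no test separates them. These are the adjacent pairs of the r(k)-including path graph. The edge between neighbours $A$ and $M$ is *out of* $A$ if at most $k-1$ visible nodes d-separate them in $G^-$. Otherwise it is *into* $A$. This is the orientation rule of [12].

**(iii)** A set $X\subseteq V\setminus\{A,B\}$ is a *back-door set* if it contains no descendant of $A$ and d-separates $A$ from $B$ in $G^-$. It is *certified* if it is a back-door set in every network that agrees with $G$.

**(iv)** A model has *overlap* $\delta$ if $e(x)=\Pr(A=a\mid X=x)\ge\delta$ for every $x$ of positive probability. For a back-door set we then have [15]
$$\psi=\mathbb E\,\mu(X),\qquad \mu(x)=\mathbb E[B\mid A=a,X=x]=\mathbb E[B(a)\mid X=x].$$

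**(v)** Put $r=k^2+k+1$. A *field* is a product $\Phi(x,y)$ of $n$ nonnegative functions, each of at most $r$ variables. Here $x$ gives the values of $X$, and $y$ those of $V\setminus(X\cup\{A\})$. With $b(y)$ the value of $B$ in $y$, the *mean* of the field is
$$f_\Phi(x)=\frac{\sum_y b(y)\Phi(x,y)}{\sum_y\Phi(x,y)}.$$

## 3 The Algorithm

**The Restricted Balancing Algorithm (r(k)BA)**

Input: $k$, $\delta$, a certified set $X$ of neighbours of $A$, and independent observations $(X^i,A^i,B^i)$, $i=1,\dots,m$.

Output: an estimate $\hat\psi$ of $\psi$.

**A)** Form the collection $\mathcal H$ of all sets
$$\Big\{i:\ \sum_y (b(y)-s)\,\Phi(X^i,y)>0\Big\},$$
where $\Phi$ is a field and $s\in[0,1]$.

**B)** Choose weights $w_i\in[0,1/\delta]$, with $w_i=0$ whenever $A^i\ne a$, that minimize
$$\Delta(w)=\max_{H\in\mathcal H}\Big|\frac1m\sum_{i\in H}(w_i-1)\Big|.$$
Break ties without looking at the $B^i$.

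**C)** Return $\hat\psi=\frac1m\sum_i w_iB^i$.

**End of r(k)BA**

Step A) can be carried out by real quantifier elimination, and step B) is a linear program.

## 4 Differences to r(k)CIA and to Known Estimators

r(k)CIA, anytime FCI [19] and the methods of [13, 23] return graphs. The criteria of [7, 16] check adjustment sets, and [21] finds smallest ones. r(k)BA starts where these stop. It uses the graph only through $X$ and $k$.

Steps B) and C) are minimax balancing [10, 11]. Known guarantees for balancing assume that $\mu$ lies in a small function class. The new point is that such a class, the one behind step A), is forced by the outcomes of the tests.

The closest sample bound is that of Bhattacharyya et al. [4]. They learn a whole interventional distribution in polynomial time, for a known network of bounded in-degree with confounded components of bounded size. Here only a mean is estimated, but both quantities may be of order $n$. For an unrestricted covariate with $d$ values, order $d/\log d$ samples are necessary [24], and here $d$ may be $2^{\Omega(n)}$.

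Several tools below are borrowed. Lemma 1 and Corollary 2 are versions of the closure arguments of [13, 19]. The descendant case of Lemma 1 is a restricted analogue of Zhang's result on invisible edges [25]. Lemma 4 adapts the exchange argument for lean tree decompositions [3, 6]. Drawing tables of responses in advance goes back to [1].

## 5 Properties of the Algorithm

We first turn certification into a statement about small separators. We then show that $\mu$ is a mixture of field means, derive the error bound, and finally prove the lower bounds.

**Lemma 1.** *Let $A$ and $M$ be any two neighbours. Neither of the following additions changes the tests.*

*(a) Adding $M\to A$, if $M$ is an ancestor of $A$.*

*(b) Adding a hidden parent of $A$ and $M$, if neither is an ancestor of the other, or if $M$ is a descendant of $A$ and their edge is into $A$.*

*Proof.* The additions create no separation and preserve ancestry among visible nodes. Let a visible set $S$ with $|S|\le k$ separate $u$ and $v$, and let $\Gamma$ be the moral graph of $\mathrm{an}(\{u,v\}\cup S)$. Unless both $A$ and $M$ lie in $\Gamma$, nothing new is connected.

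Let $F_A$ be the family of $A$. Let $F_M$ be $\{M\}$ in (a) and the family of $M$ in (b). The addition only links these two cliques. So if it destroys the separation, then

$(*)$ $F_A\setminus S$ and $F_M\setminus S$ are nonempty and lie in different components of $\Gamma-S$.

Put $S'=(S\cap\mathrm{an}(A,M))\setminus\{A,M\}$. As $A$ and $M$ are neighbours, a path joins them in the moral graph of $\mathrm{an}(A,M)$ and avoids $S'$. Note that the moral neighbours of a childless node are its parents.

In (a), $A$ is childless in $\mathrm{an}(A,M)$, and $M\notin S$ by $(*)$. Deleting $A$ from the path contradicts $(*)$.

In (b), $M$ is childless in $\mathrm{an}(A,M)$. If $A\notin S$, deleting $M$ from the path contradicts $(*)$. If $A\in S$, then $|S'|\le k-1$, and $S'$ does not separate $A$ from $M$ in $G^-$. For a descendant $M$, this holds because the edge is into $A$. Otherwise it holds because $G$ and $G^-$ coincide on $\mathrm{an}(A,M)$. Take a connecting moral path for $G^-$. Both its ends are childless there, and deleting both contradicts $(*)$. ∎

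Call a network *closed* if any two visible nodes that some visible set d-separates are separated by a test.

**Corollary 2.** *Let $G'$ agree with a closed network $G$. Then $G'$ has a supergraph $G''$ with the same d-separations on $V$ as $G$, of all orders, in which any two neighbours are joined by an edge or share a hidden parent.*

*Proof.* Apply Lemma 1 to every pair of neighbours in $G'$. The result $G''$ is closed and agrees with $G$. So the maximal ancestral graphs [17] of $G''$ and $G$ have the same adjacencies, and each nonadjacent pair has a common separating set.

Such graphs have the same separations iff they have the same adjacencies, the same unshielded colliders, and the same colliders on paths that are discriminating in both. On an unshielded triple or discriminating path, the node in question is a collider iff it is absent from any given set separating the endpoints. For both facts see [26, Section 1.2]. The corollary follows. ∎

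From now until Theorem 7, $X$ is a certified set of neighbours of $A$.

**Lemma 3.** *The true network has an agreeing supergraph $G$ in which every visible $M\neq A$ is of at least one of these types:*

1. *a parent of $A$;*
2. *a node sharing a hidden parent with $A$;*
3. *a node d-separated from $A$ in $G^-$ by at most $k$ visible nodes.*

*Every node of $X$ is of type 1 or 2.*

*Proof.* Make additions at $A$ by Lemma 1 as long as one is permitted and not yet present. At the end, a node of neither of the first two types is a non-neighbour of $A$, or a descendant whose edge is out of $A$. In both cases it is of type 3. Nodes of $X$ are neighbours and are not descendants. ∎

The true model is also a model on this $G$, and $X$ is a back-door set in $G$ because it is certified. We work with $G$.

The small separators of different nodes may cross one another. The next lemma brings them into a common arrangement. Let $\Gamma$ be an undirected graph on a disjoint union $Z\cup X$. Each vertex is visible or hidden, and those in $X$ are visible. Write $\partial Q$ for the set of vertices outside $Q$ adjacent to $Q$. A *pocket* is a set $Q\subseteq Z$ such that $\partial Q$ consists of at most $k$ vertices, all visible.

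**Lemma 4.** *If the pockets cover $Z$, there is a set $T\subseteq Z$ of visible vertices such that*

*(a) every component of $Z\setminus T$ is a pocket;*

*(b) every pocket $Q$ satisfies $|Q\cap T|\le|\partial Q\setminus(T\cup X)|$.*

*Proof.* The set $T=Z$ satisfies (a). Among all sets satisfying (a), choose $T$ with the fewest hidden vertices and, subject to that, the fewest vertices. Below, $C$ ranges over the components of $Z\setminus T$, so $\partial C\subseteq T\cup X$.

Take a pocket $Q$. While some $C$ has $|\partial C\cap Q|<|C\cap\partial Q|$, replace $Q$ by $Q\setminus(C\cup\partial C)$. The new boundary lies in
$$(\partial Q\setminus C)\cup(\partial C\cap Q).$$
So the new set is a pocket with a smaller boundary. The replacement removes no hidden vertex of $T$ from $Q$, and it does not decrease
$$\sigma(Q)=|Q\cap T|-|\partial Q\setminus(T\cup X)|.$$
The process ends with a pocket $Q'$ such that $|C\cap\partial Q'|\le|\partial C\cap Q'|$ for all $C$.

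Put $T'=(T\setminus Q')\cup(\partial Q'\setminus X)$. A component of $Z\setminus T'$ that meets $Q'$ lies in $Q'$ and has its boundary in $\partial Q'$. Any other component lies in some $C$ and has its boundary in
$$(\partial C\setminus Q')\cup(C\cap\partial Q'),$$
a visible set of size at most $|\partial C|\le k$. Thus $T'$ satisfies (a).

If $T$ contained a hidden vertex, a pocket $Q$ containing that vertex would give a $T'$ with fewer hidden vertices. So $T$ is visible. For every pocket $Q$, minimality now gives $0\ge|T|-|T'|=\sigma(Q')\ge\sigma(Q)$, which is (b). ∎

For a pocket $Q$ and a set $S$ with $\partial Q\subseteq S\subseteq (Z\cup X)\setminus Q$, define
$$\rho(Q,S)=\big((Q\cup S)\cap(T\cup X)\big)\ \cup\bigcup_{C\cap S\ne\emptyset}\partial C .$$
By (b) the first part has at most $|S|$ elements. A component that meets $Q$ but not $S$ lies inside $Q$. Therefore
$$|\rho(Q,S)|\le(k+1)|S|,\qquad \partial C\subseteq\rho(Q,S)\ \text{ whenever $C$ meets } Q\cup S. \tag{1}$$

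**Theorem 5.** *There is a random field $\Phi_\omega$, whose law does not depend on $x$, such that $\mu(x)=\mathbb E_\omega f_{\Phi_\omega}(x)$ for every $x$ of positive probability.*

*Proof.* Work in $G^-$, feeding the constant $a$ to the former children of $A$. This generates $X$ as before and $B(a)$ in place of $B$. Ancestors and moral graphs in this proof refer to $G^-$.

*Separators.* Let $K$ be the component of $B$ in the moral graph of $\mathrm{an}(\{A,B\}\cup X)$ with $X$ deleted. Since $X$ is a back-door set, $A\notin K$. A node of type 1 or 2 is adjacent to $A$ or to a hidden parent of $A$, so $K$ contains no such node.

Hence each visible $M\in K$ is separated from $A$, in the moral graph of $\mathrm{an}(A,M)$, by at most $k$ visible nodes. Delete them, let $R_M$ be the component of $M$, and let $S_M$ be the boundary of $R_M$ in that moral graph. For the same reason as before, $R_M$ contains no node of type 1 or 2, and so no node of $X$. Thus
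$$R_M\subseteq K,\qquad S_M\subseteq K\cup X,\qquad |S_M|\le k,$$
and $S_M$ is visible.

*The law of $K$ given $X$.* This law is proportional to the product of the conditional probabilities of those nodes whose families meet $K$. These families lie in $K\cup X$. If one of these nodes is in $X$, it is of type 1, for otherwise a hidden parent of $A$ would lie in $K$.

Split $K$ into $Z=K\cap\mathrm{an}(A)$ and $L=K\setminus Z$. By the last observation, no node of $L$ is a parent of a node of $Z\cup X$. So, given $X$, we may first draw $Z$ and then generate $L$ from fresh noise. The law of $Z$ is proportional to the product of the factors not belonging to nodes of $L$.

Let $\Gamma$ be the graph on $Z\cup X$ in which the family behind each of these factors is made a clique. All its edges are edges of the moral graph of $\mathrm{an}(A)$. Therefore $Q_M=R_M\cap Z$ is a pocket of $\Gamma$, with $\partial Q_M\subseteq S_M$.

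These pockets cover $Z$. A visible node lies in its own pocket. An uncovered hidden node is not a parent of any $M\in L$, since it would then lie in $R_M$. It is not adjacent in $\Gamma$ to a pocket, since pockets have visible boundaries. So the uncovered nodes have no moral edge to the rest of $K$. As $K$ is connected and contains $B$, there are none.

*Removing the components.* Take $T$ from Lemma 4. Given $T$ and $X$, the components $C$ of $Z\setminus T$ are independent, and the law of $C$ depends only on $\partial C$. For each $C$ and each value of $\partial C$, draw in advance a value of $C$ from that law, arbitrarily where it is undefined. Let $\omega$ consist of these tables and the noise of the nodes in $L$.

We can now generate $K$, given $X=x$, by drawing $T$ from its conditional law and $\omega$ independently. The law of $\omega$ does not depend on $x$. For fixed $\omega$, each $C$ is a function of $\partial C$.

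*The law of $T$.* Summing out the components leaves factors on the sets $\partial C$ and on cliques of $\Gamma$ inside $T\cup X$. Factors that miss $T$ cancel on normalization. Assign every other factor to one of its variables $v\in T$.

A clique containing $v$ lies in $Q_v\cup\partial Q_v$. If $v\in\partial C$, then $C$ meets $Q_v\cup\partial Q_v$. By (1), all factors assigned to $v$ involve only variables of $\rho(Q_v,\partial Q_v)$. So the law of $T$ given $x$ is proportional to a product with one factor for each $v\in T$, on at most $k^2+k$ variables.

*The other visible nodes.* Fix $\omega$. A visible node of $Z\setminus T$ is a function of at most $k$ variables of $T\cup X$.

Let $M\in L$ be visible, and trace its equation back through nodes of $L\setminus S_M$. All nodes passed lie in $R_M$, so their parents lie in $R_M\cup S_M$. Hence $M$ is a function of $S_M\cap L$ and of $Q_M\cup(S_M\setminus L)$. By (1), the latter set is determined by $\rho(Q_M,S_M\setminus L)$. So $M$ is a function of at most
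$$|S_M\cap L|+(k+1)|S_M\setminus L|\le k^2+k$$
visible variables. Those in $L$ lie in $\mathrm{an}(A,M)\setminus\mathrm{an}(A)$, so they are proper ancestors of $M$. These functional relations are therefore acyclic.

Let $\Phi_\omega$ be the product of the factors for $T$ and the indicators of these relations. It has at most one factor per visible node, each on at most $r$ variables, so it is a field. Variables occurring in no factor contribute a constant to both sums in its mean. That mean is the expectation of $B(a)$ given $x$ and $\omega$. Averaging over $\omega$ proves the theorem. ∎

**Theorem 6.** *Let $X$ be a certified set of neighbours of $A$, and let the model have overlap $\delta$. With probability at least $1-\eta$, r(k)BA satisfies*
$$|\hat\psi-\psi|\le\frac{c}{\delta}\sqrt{\frac{n\,q^{k^2+k+1}\log(nm)+\log(1/\eta)}{m}},$$
*where $c$ is an absolute constant.*

*Proof.* We first count $\mathcal H$. There are at most $n^{rn}$ choices for the variables of the $n$ factors. For each choice, the expression in step A) is a polynomial of degree at most $n+1$ in at most $p=nq^r+1$ real parameters, namely $s$ and the table entries.

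By Warren's theorem, $m\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $(8edm/p)^p$ sign patterns [22, 9]. For $m<p$ we use $|\mathcal H|\le2^m$. In both cases
$$\log|\mathcal H|=O(nq^r\log(nm)).$$

Next, $f_\Phi(x)=\int_0^1\mathbf 1\{f_\Phi(x)>s\}\,ds$. By Theorem 5, the vector $(\mu(X^i))_i$ is therefore a convex combination of indicators of sets in $\mathcal H$. Write
$$\hat\psi-\psi=\frac1m\sum_i(w_i-1)\mu(X^i)+\frac1m\sum_i\big(\mu(X^i)-\psi\big)+\frac1m\sum_i w_i\big(B^i-\mu(X^i)\big).$$
The first term is at most $\Delta(w)$ in absolute value.

The weights $w_i^*=\mathbf 1\{A^i=a\}/e(X^i)$ are admissible in step B), so $\Delta(w)\le\Delta(w^*)$. Given the $X^i$, the collection $\mathcal H$ is fixed, and the $w_i^*$ are independent, have mean $1$ and lie in $[0,1/\delta]$. Hoeffding's inequality and a union bound give
$$\Delta(w^*)\le\frac1\delta\sqrt{\frac{\log(6|\mathcal H|/\eta)}{2m}}$$
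with probability at least $1-\eta/3$.

The second term is a mean of independent centred variables of range at most $1$. Given all $(X^i,A^i)$, the weights are fixed, and the third term is a mean of independent centred variables of range at most $1/\delta$. Hoeffding's inequality bounds each of these by the same quantity, with probability at least $1-\eta/3$. ∎

We turn to what cannot be improved. For $t\ge2$, the network $G_t$ has one hidden node $U$ and the $n=3t+1$ visible nodes
$$X_0,\dots,X_t,\quad A,\quad M_1,\dots,M_t,\quad D_2,\dots,D_t=B.$$
With $D_1=M_1$, its parent sets are as follows.

| Node | Parents |
|---|---|
| $A$ | $X_0,X_1,\dots,X_t$ |
| $M_i$ | $A,\ X_i,\ U$ |
| $D_i$, $i\ge2$ | $D_{i-1},\ M_i$ |

Let the visible variables be binary, and put $a=1$ and $X=\{X_1,\dots,X_t\}$. An estimator may see all visible variables. Call it *accurate* on a class of distributions if, for each member with overlap $3/8$, its error for $\mathbb E\,\mu(X)$ is below $1/40$ with probability at least $2/3$.

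**Theorem 7.** *For every $k\ge2$, $X$ is a certified set of neighbours of $A$ in $G_t$. Moreover:*

*(a) Every back-door set contains $X$.*

*(b) Two models on $G_t$ with overlap $3/8$ have the same marginals on all sets of fewer than $t$ variables, but their effects differ by $1/20$.*

*(c) An estimator accurate on the models on $G_t$ needs at least $t-1$ samples.*

*(d) If such an estimator runs in time polynomial in $t$, then random parities with noise rate $1/4$ can be distinguished from random labels in polynomial time. This would refute the standard hardness assumption for learning parity with noise [5].*

*(e) An estimator accurate on all distributions satisfying the d-separations of $G_t$, of all orders, needs at least $2^{t/2-1}$ samples.*

*Proof.* The network $G_t$ is closed. Indeed, the empty set separates $X_i$ from $X_j$, and $\{A,X_i\}$ separates $M_i$ from $X_j$ for $j\ne i$. Each $D_i$, $i\ge 2$, is separated by its two parents from its other visible non-descendants. Every remaining pair is joined by an edge or shares the parent $U$.

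To prove certification, we use the argument of [7]. Let $G'$ agree with $G_t$, and take $G''$ from Corollary 2. For $i\ge1$, the nodes $X_0$ and $X_i$ are separated by $\emptyset$ but not by $\{A\}$. So $A$ is an ancestor of neither. In particular, $X_0$ is a parent of $A$ in $G''$ or shares a hidden parent with it.

Suppose that $X$ does not separate $A$ from $B$ in $(G'')^-$. A connecting moral path leaves $A$ through a parent of $A$. In the moral graph for $G''$, that parent is equal or adjacent to $X_0$ or to the shared hidden parent. So $X\cup\{A\}$ does not separate $X_0$ from $B$ in $G''$. It does separate them in $G_t$, a contradiction. Thus $X$ is a back-door set in $G''$, and hence in $G'$.

For (a), the back-door trail $A\leftarrow X_i\to M_i\to\cdots\to B$ has no collider. Its only interior node that is not a descendant of $A$ is $X_i$.

The other parts use one construction. Draw $X_0$ and $x=(X_1,\dots,X_t)$ uniformly, together with an auxiliary bit $\ell$. Let $A=\ell$ with probability $3/4$, and $A=1-\ell$ otherwise. If $A=1$, draw $(M_i)$ uniformly among the vectors of parity $\ell$. If $A=0$, draw it uniformly among all vectors. Let $D_i=D_{i-1}+M_i \bmod 2$.

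Write $P_*$ for the visible distribution when $\ell$ is an independent fair bit. Write $P_f$ for it when $\ell$ is $f(x)$ flipped with probability $1/4$. Bayes' rule gives:

| Distribution | $e(x)$ | $\mu(x)$ |
|---|---|---|
| $P_*$ | $1/2$ | $3/4$ |
| $P_f$, where $f(x)=0$ | $3/8$ | $1/2$ |
| $P_f$, where $f(x)=1$ | $5/8$ | $9/10$ |

So $\mathbb E\,\mu(X)$ is $3/4$ under $P_*$, and $7/10$ under $P_f$ for balanced $f$. An accurate estimator distinguishes the two cases with advantage at least $1/3$.

The distribution $P_*$ comes from a model on $G_t$, in which $U$ holds one vector $(M_i)$ for each value of $A$. So does $P_f$ when $f(x)=\langle s,x\rangle \bmod 2$. For $A=0$, let $U$ supply a uniform vector. For $A=1$, let $U$ choose between two modes.

- With probability $2/5$, $M_i=u_i+s_iX_i \bmod 2$, where $u$ is uniform among the vectors of even parity.
- With probability $3/5$, $M_i=u_i$, where $u$ has odd parity with probability $5/6$ and is uniform given its parity.

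Then $(M_i)$ is uniform given its parity, and that parity is odd with probability $1/2+(2/5)f(x)$, as required.

For (b), take $s=(1,\dots,1)$. If one of $X_1,\dots,X_t$ is omitted, $\ell$ is a fair bit independent of the others. The marginals of $P_f$ and $P_*$ then coincide.

For (c), first let $s$ be uniform. The $m$ labels are independent fair bits whenever the sampled vectors $x$ are linearly independent. This fails with probability at most $(2^m-1)2^{-t}$. Excluding $s=0$ changes the law by at most $2^{-t}$ in total variation. Hence $2^{m-t}\ge1/3$, so $m\ge t-1$.

For (d), the construction converts each labelled example $(x,\ell)$ into an observation in linear time. The estimator then distinguishes noisy parities from random labels with advantage at least $1/3-2^{-t}$.

For (e), we check that every $P_f$ satisfies the d-separations of $G_t$. Consider its marginal on the visible nodes of a set $\mathrm{an}(W)$. If some $M_j$ is missing, the remaining $M_i$ are fair bits independent of each other and of $A,X_0,X$. That marginal comes from a model on $G_t$. Otherwise, the factor for $(M_i)$ involves only the $M_i$, $A$ and $X$, all of which are moral neighbours of $U$. A visible separator cannot contain $U$, so this factor does not cross it. In both cases moral separation implies conditional independence.

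Now take the balanced function $f(x)=x_1+g(x_2,\dots,x_t) \bmod 2$, with $g$ uniformly random. The labels are independent fair bits unless two observations share $(x_2,\dots,x_t)$. That has probability at most $m^22^{-t}$. Hence $m^22^{-t}\ge1/3$, which gives (e). ∎

## 6 Discussion and Concluding Remarks

Restricting the tests to $k$ conditioning variables saves data at the estimation stage as well as at the discovery stage. It does not do so by keeping adjustment sets small. On $G_t$, tests of order two certify a set of $t$ indispensable covariates. r(k)BA needs $O(t\log t)$ samples there at fixed accuracy, against a lower bound of $t-1$.

For general $f$, the distributions in Theorem 7(e) are noisy versions of the nonlocal boxes of [2], whose outputs sum to an arbitrary function of their inputs. They pass every independence test that $G_t$ implies. A hidden common cause can only mix local responses, and Theorem 5 extends this limitation to every network with a certified set of neighbours. Ignoring the resulting inequality constraints turns a nearly linear sample size into an exponential one.

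Two questions remain open.

1. The exponent of $q$ in Theorem 6 is quadratic in $k$, and we can only show that it must be at least linear. For that bound, let $X_0,\dots,X_{k-1}$ be the parents of $A$, and let $A,X_1,\dots,X_{k-1}$ be the parents of $B$. The certification argument above applies. With $t=k-1$, the corresponding marginal of every $P_f$ comes from a model on this network, so $2^{\Omega(k)}$ samples are needed.
2. Theorem 6 concerns certified sets of neighbours of $A$. It does not cover effects whose adjustment requires a non-neighbour, for instance to close a trail opened by a collider, or effects identified only by other formulas.
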